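# ROC CURVES, PERTURBATION WIDTHS, AND THE MINIMAX VALUE OF INDEPENDENT HINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimistic regret bounds score a predictor by a prediction loss, but they do not say what the predictor is worth to the best controller. We determine this value in a model with adversarial oblivious costs and full feedback, where each cost coordinate is previewed independently through a known channel. For $N$ experts with binary losses, the answer depends on the channel's ROC curve. For every channel, $N$, and horizon, the minimax regret is, up to universal multiplicative and additive constants, the number of iterations that a horizon-adjusted ROC curve needs to carry $1/N$ to $3/4$. For unbounded horizons, we also find the exact leading term whenever the regret diverges with $N$. A consequence is that, for long horizons, every prediction loss misjudges some pair of calibrated predictors by a regret factor of order $\log N/\log\log N$. We then turn to arbitrary compact decision sets with signed costs and unbounded horizons. For a class of additive noises ranging from Laplace to Gaussian, and for heavily diluted invertible finite channels, the minimax regret is the expected supremum of an explicit linear process. The constants do not depend on the set or its dimension. For large Gaussian noise, the exact constant is $1/2$ on every set.

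## 1 INTRODUCTION

An optimistic controller receives a hint about the next cost and has regret bounded in terms of the hint's cumulative squared error (Rakhlin & Sridharan, 2013). Anonymous (2026) showed that such a remainder can be a poor guide to decisions. For fixed-step optimistic mirror descent, the exact remainder elicits the conditional mean, yet a saturated hint can have a linear task advantage over that mean. Their analysis fixes the controller, which leaves two questions open. What property of an imperfect predictor determines the regret of the *best* controller that uses it? Can any prediction loss measure that property?

We model a predictor as a channel from the upcoming cost to an observed signal. The costs are adversarial, so the predictor's error need not vanish and squared-error bounds remain of order $\sqrt T$. The minimax regret can nevertheless be bounded in $T$. In the settings below, an order-optimal controller recodes each signal so that it resembles the cost plus a perturbation, and then follows the leader. The size of that perturbation is the regret.

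**Contributions.** All results assume a known channel acting independently across coordinates and rounds.

- For experts with binary losses, an iteration count of the ROC curve gives the minimax regret up to universal constants, for every channel, number of experts, and horizon (Theorem 1). Theorem 3 gives exact asymptotics in $N$ for unbounded horizons.
- For many experts and long horizons, no prediction loss orders calibrated predictors by regret, even approximately (Theorem 4).
- For two classes of channels, signed costs, and unbounded horizons, the minimax regret on every compact decision set is comparable to a perturbation width (Theorem 5). For large Gaussian noise, it is asymptotically half that width (Theorem 6).

**Relation to prior work.** Directional hints give logarithmic regret on strongly convex sets, but leave a $\sqrt T$ lower bound on polytopes (Dekel et al., 2017; Bhaskara et al., 2020). Active queries can break that bound (Bhaskara et al., 2023; Russo et al., 2024). The closest quantitative result is due to Di Gregorio et al. (2026): one pairwise comparison per round, flipped with probability $\delta$, gives the tight expert regret $\min\{\sqrt{T\log N},\log N/|1-2\delta|\}$. Jia et al. (2023) bound regret given a noisy observation of the outcome. We know of no earlier characterization for arbitrary binary-input hint channels, or of matching bounds for weak hints on every decision set.

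Our upper bounds build on the perturbed-leader analysis of Kalai & Vempala (2005), and the upper bound in Theorem 5(a) is their argument. Iterating a testing curve is the group-privacy operation of Dong et al. (2022). Awan & Vadhan (2023) use this iteration to construct additive noise, and our recoding adapts their idea. Our lower bounds use the stochastic view of minimax regret (Abernethy et al., 2009) and Stein kernels (Stein, 1986). The contribution is the matching of upper and lower bounds, channel by channel and set by set.

## 2 Hint channels and minimax regret

Let $K\subset\mathbb R^d$ be nonempty and compact, and let $\mathcal C\subseteq[-1,1]$ be a cost alphabet containing $0$. A *channel* is a family of signal laws $(P_c)_{c\in\mathcal C}$, known to the controller.

An adversary fixes $c_1,\dots,c_T\in\mathcal C^d$. At round $t$, the controller sees signals $x_{t,i}\sim P_{c_{t,i}}$, drawn independently over $t$ and $i$. It plays $z_t\in K$, possibly at random, and then observes $c_t$. With $S_t=\sum_{s\le t}c_s$, define

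$$\mathcal R_T=\inf_{\text{controllers}}\ \sup_{c_1,\dots,c_T}\ \mathbb E\Big[\sum_{t=1}^T\langle c_t,z_t\rangle-\min_{z\in K}\langle S_T,z\rangle\Big],\qquad \mathcal R_\infty=\sup_T\mathcal R_T .$$

Padding with zero costs shows that $\mathcal R_T$ is nondecreasing. Lower bounds may use random cost sequences drawn independently of the controller. Logarithms are natural, and $\circ$ between vectors denotes the coordinatewise product.

## 3 The ROC curve determines the value of a hint

In this section and the next, $K$ is the simplex on $N\ge2$ experts and $\mathcal C=\{0,1\}$. We view a mixed action as a random choice of expert. An expert is *good* in a round if its loss is $0$, and *bad* otherwise. The ROC curve of the channel is

$$f(p)=\sup\Big\{\int\varphi\,dP_0:\ 0\le\varphi\le1,\ \int\varphi\,dP_1\le p\Big\}.$$

It is continuous, concave, and nondecreasing, with $p\le f(p)\le1$. In particular, $f(p)/p$ is nonincreasing. By the Neyman–Pearson lemma, a signal has a randomized likelihood-ratio p-value $\mathsf p$ satisfying

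$$\Pr(\mathsf p\le p\mid\text{bad})=p,\qquad \Pr(\mathsf p\le p\mid\text{good})=f(p). \tag{1}$$

Put $F_\eta(p)=\min\{1,e^\eta f(p)\}$, and let superscripts denote iteration. Define

$$\kappa_T=\min\big\{k\ge1:\ k=T\ \text{ or }\ F_{k/T}^{\,k}(1/N)\ge\tfrac34\big\},\qquad \kappa_\infty=\inf\big\{k\ge1:\ f^{k}(1/N)\ge\tfrac34\big\}.$$

Then $\kappa_T\le\kappa_\infty$, and continuity gives $\kappa_T\to\kappa_\infty$.

**Theorem 1 (ROC iteration law).** *For every binary-input channel, every $N\ge2$, and every $T\in\{1,2,\dots,\infty\}$,*

$$\frac{\kappa_T}{640}-1\ \le\ \mathcal R_T\ \le\ 6\kappa_T. \tag{2}$$

For an uninformative channel, $f(p)=p$ and $\kappa_T$ has the classical order $\min\{T,\sqrt{T\log N}\}$. The following examples take $0<\gamma\le1/2$ and $\sigma\ge1$, with $\Phi$ the normal distribution function.

| Signal | $f(p)$ | Order of $\kappa_\infty$ |
|---|---|---|
| Only good experts are flagged, each with probability $\gamma$ | $\gamma+(1-\gamma)p$ | $1/\gamma$ |
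| Loss plus $\mathcal N(0,\sigma^2)$ noise | $\Phi(\Phi^{-1}(p)+1/\sigma)$ | $\sigma\sqrt{\log N}$ |
| Only bad experts are flagged, each with probability $\gamma$ | $\min\{1,p/(1-\gamma)\}$ | $\log N/\gamma$ |

The first and third channels are mirror images. They have the same area under the curve and, for a fair label, the same Bayes squared error and mutual information. Their regrets differ by a factor of order $\log N$.

The upper bound uses the following controller.

**Lemma 2 (Quantile hints).** *Let $Y_1,\dots,Y_N$ be independent and integrable, with common distribution function $q$. Suppose that $\eta\ge0$ and*

$$\int_0^1q(y+s)\,ds\le e^\eta f(q(y))\qquad(y\in\mathbb R). \tag{3}$$

*Set $m_{t,i}=\inf\{y:q(y)\ge\mathsf p_{t,i}\}$, possibly $-\infty$, and choose an expert minimizing $S_{t-1,i}+m_{t,i}$. The expected regret is at most $\eta T+\mathbb EY_1-\mathbb E\min_iY_i$.*

*Proof.* Let $H(S)=\mathbb E\min_i(S_i+Y_i)$. We show that the expected loss at state $S$ and cost $c$ is at most $H(S+c)-H(S)+\eta$. This is immediate when all coordinates of $c$ agree.

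Otherwise, by (1), we may identify the hints of the bad experts with their $Y_i$. Condition on $b=\min_{i\text{ bad}}(S_i+Y_i)$, and put $a_i=\int_0^1q(b-S_i+s)\,ds$. For almost every $s$, the function $s\mapsto\min_i(S_i+sc_i+Y_i)$ has slope one if all good scores exceed $b+s$, and slope zero otherwise. Its conditional expected increase over $[0,1]$ is therefore

$$\int_0^1\prod_{i\text{ good}}\big(1-q(b-S_i+s)\big)\,ds\ \ge\ \prod_{i\text{ good}}(1-a_i).$$

This is Chebyshev's integral inequality for nonnegative nonincreasing factors.

Taking left limits in (3) and using (1) gives $\Pr(m_i<b-S_i\mid b)\ge e^{-\eta}a_i$ for each good expert. Hence the controller errs with probability at most $\prod_{i\text{ good}}(1-e^{-\eta}a_i)$. The function $\omega\mapsto\prod_{i\text{ good}}(1-\omega a_i)$ is convex on $[0,1]$ and equals one at zero. The error probability is thus at most $\prod_{i\text{ good}}(1-a_i)+\eta$, which proves the one-round bound.

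Sum over rounds and use $H(S_T)\le\min_iS_{T,i}+\mathbb EY_1$. □

*Proof of the upper bound in Theorem 1.* It suffices to treat finite $T$ with $k=\kappa_T<T$. Put $\eta=k/T$, $q_0=1/N$, and $q_{j+1}=F_\eta(q_j)$ for $j\ge0$, so that $q_k\ge3/4$.

The ratios $q_{j+1}/q_j$ are nonincreasing. Thus $r=q_1/q_0$ satisfies $r^k\ge3/2$, and $1/(r-1)\le3k$. For $j<0$, set $q_j=r^j/N$. Then $q_{j+1}\le F_\eta(q_j)$ for all integers $j$, so $q(y)=q_{\lfloor y\rfloor}$ satisfies (3).

One of the first $k$ increments $q_{j+1}-q_j$ is at least $1/(4k)$. The function $F_\eta(p)-p$ is concave and vanishes at one, so it is at least $(1-p)/(4k)$ for $p\ge q_k$. Hence $1-q_{k+j}\le\frac14(1-\frac1{4k})^j$. Therefore $q$ is a distribution function, and

$$\mathbb EY_1\le k+\sum_{j\ge0}(1-q_{k+j})\le2k,\qquad -\mathbb E\min_iY_i\le\sum_{j\ge1}Nq_{-j}=\frac1{r-1}\le3k. \tag{4}$$

Lemma 2 gives regret at most $6k$. □

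This hint counts the ROC steps from $1/N$ to the observed p-value. A conditional mean stays in $[0,1]$, whereas this hint spreads over a range of order $\kappa_T$.

*Proof outline for the lower bound.* Suppose $n$ experts are independently good with probability $\beta$. No controller then finds a good one with probability above $\beta nf(1/n)$. Where the iterates grow quickly, the adversary retains about $1/f(1/n)$ good experts per round and forces a constant error probability. Where they grow slowly, it runs a knockout tournament. A stage with $u^2$ fair rounds gives the winner an advantage of order $u$, while the signals yield only $O(u^2(nf(1/n)-1))$. One of these regimes contains half of the iterates. Appendix A gives the complete argument. □

**Theorem 3 (Exact growth in the number of experts).** *Fix a binary-input channel with $P_0\ne P_1$, and let $N\to\infty$. If $f(0)>0$, then $\mathcal R_\infty$ stays bounded. Otherwise put $B=\lim_{p\downarrow0}f(p)/p\in(1,\infty]$. Then*

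$$\mathcal R_\infty\sim\kappa_\infty\quad\text{if }B=\infty,\qquad\qquad \mathcal R_\infty\sim\frac{\log N}{\lambda}\quad\text{if }B<\infty,$$

*where $\lambda>0$ solves $(e^\lambda-1)/\lambda=B$.*

Appendix B gives the proof. With many experts, the leading term is set by the ROC curve near the origin, that is, by the predictor's most confident endorsements.

## 4 No prediction loss ranks predictors by regret

A *calibrated predictor* is a binary-input channel with finitely many outputs $x\in[0,1]$ such that $\Pr(c=1\mid x)=x$ when $c$ is a fair bit. A *prediction loss* is any function $\ell:[0,1]\times\{0,1\}\to\mathbb R$. The predictor's risk is $\mathbb E\ell(x,c)$ for a fair bit $c$. The loss need not be proper or convex, and it may depend on $N$ and $T$.

**Theorem 4 (Failure of every prediction loss).** *There are universal constants $C,N_0$ with the following property. Let $N\ge N_0$, $D=\lceil\log N\rceil$, and $T\ge D^4$. For every prediction loss, there are calibrated predictors $A,\bar A$ such that the risk of $A$ is at most that of $\bar A$, while*

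$$\mathcal R_T(A)\ge D^2/C,\qquad \mathcal R_T(\bar A)\le CD\log D.$$

*Proof.* Predictor $A_1$ flags a bad expert with probability $1/2$ and a good one with probability $1/2+1/D$. For $A_2$, these probabilities are $D^{-2}$ and $2D^{-2}$. Each predictor outputs the posterior probability of $c=1$. Let $\bar A$ be their equal mixture. It is calibrated, and its risk is the average of their risks. Thus one of $A_1,A_2$ has risk at most that of $\bar A$.

Let $k\le D^2/16$ and $\eta=k/T$. For $A_1$, we have $F_\eta(p)\le e^{3/D}p$. For $A_2$, we have $F_\eta(p)\le p+2D^{-2}$. In both cases, $k$ iterations from $1/N$ stay below $3/4$. Hence $\kappa_T>D^2/16$ for both predictors.

In $\bar A$, the two flags produce distinct outputs below $1/2$. Testing for each gives the ROC points $(\frac1{2D^2},\frac1{D^2})$ and $(\frac14,\frac14+\frac1{2D})$. Concavity then gives

$$f(p)\ge2p\quad\big(p\le\tfrac1{2D^2}\big),\qquad f(p)\ge\big(1+\tfrac1{5D}\big)p\quad\big(p\le\tfrac34\big).$$

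The iterates reach $1/(2D^2)$ within $2D$ steps, and reach $3/4$ within $O(D\log D)$ further steps. Theorem 1 completes the proof. □

Risk is linear under mixing, while two predictors can repair different bottlenecks of an ROC curve. The mismatch between prediction loss and task performance therefore persists when the controller and the loss are both chosen freely.

## 5 A width formula for every decision set

Return to an arbitrary compact $K\subset\mathbb R^d$. Put $h(y)=-\min_{z\in K}\langle y,z\rangle$, a sublinear Lipschitz function. For a symmetric random vector $X$, define the *perturbation width*

$$w_K(X)=\mathbb E\max_{z\in K}\langle X,z\rangle=\mathbb Eh(X).$$

Let $\Lambda$ have independent coordinates with density $\frac12e^{-|x|}$, and let $G$ be standard Gaussian.

Call $X$ *admissible* if its coordinates are independent with a common density proportional to $e^{-V}$, where $V:\mathbb R\to\mathbb R$ is even and convex, and $V'$ is concave on $(0,\infty)$. Examples, at every scale, include logistic noise and $V(x)=|x|^\alpha$ for $1\le\alpha\le2$.

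We also consider channels with finite input alphabet $\mathcal C\supseteq\{-1,0,1\}$, finitely many outputs, and positive probabilities. Call such a channel *invertible* if there are functions $(\psi_b)_{b\in\mathcal C}$ with

$$\sum_xP_c(x)\psi_b(x)=\mathbf 1\{b=c\},\qquad \sum_b\psi_b(x)=1.$$

This holds exactly when the laws $P_c$ are linearly independent. Set

$$M=\max_x\sum_b|\psi_b(x)|,\qquad \chi=\max_x\frac{|P_1(x)-P_{-1}(x)|}{P_0(x)}.$$

**Theorem 5 (Width law).** *The following hold for every $d$ and every nonempty compact $K\subset\mathbb R^d$.*

*(a) If $\mathcal C=[-1,1]$ and the signal is the cost plus an independent copy of an admissible $X$, then*

$$\tfrac1{16}\,w_K(X)\le\mathcal R_\infty\le w_K(X).$$

*(b) For an invertible finite channel,*

$$\Big(\frac1{16\chi}-1\Big)w_K(\Lambda)\le\mathcal R_\infty\le2M\,w_K(\Lambda).$$

*In particular, let $P_c=(1-\gamma)\nu+\gamma Q_c$, with $\nu$ of full support and the $Q_c$ linearly independent. Then $\mathcal R_\infty=\Theta(w_K(\Lambda)/\gamma)$ for all sufficiently small $\gamma$. The constants and the threshold depend only on $\nu$ and $(Q_c)$.*

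*Proof of the upper bounds.* For (a), minimize $\langle S_{t-1}+x_t,z\rangle$. This action has the same law as a minimizer $z_t^\circ$ of $\langle S_t+X,z\rangle$, with one $X$ shared by all rounds. Optimality gives

$$\langle c_t,z_t^\circ\rangle\le h(S_{t-1}+X)-h(S_t+X).$$

Summing and using $\mathbb Eh(S_T+X)\ge h(S_T)$ bounds the regret by $w_K(X)$.

For (b), let $\rho$ be the Laplace density of scale $2M$. On seeing a signal $x$, draw a hint from $\sum_b\psi_b(x)\rho(\cdot-b)$. This function integrates to one. It is nonnegative because $M\ge1$ implies $|\rho(\cdot-b)-\rho|\le\rho/M$. Under $P_c$, the hint has density exactly $\rho(\cdot-c)$, so the argument for (a) applies. □

For the diluted channel, $\chi=O(\gamma)$. If $(\psi_b)$ inverts $(Q_c)$, then the functions $\gamma^{-1}(\psi_b-(1-\gamma)\int\psi_b\,d\nu)$ invert $(P_c)$. Thus $M=O(1/\gamma)$, and the last assertion of the theorem follows from (b).

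*Proof outline for the lower bounds.* One bounded cost may be much smaller than the noise, so the regret must be accumulated over many rounds. We let the cumulative cost evolve as a martingale with law $rX$ at time $r$. Its variance rate in each coordinate is proportional to the Stein kernel of the noise. Admissibility bounds the controller's total gain by $4r^2w_K(X)$, while the comparator gains $rw_K(X)$. We stop at $r=1/8$. The same process works for every $K$. Appendix C makes this rigorous through a value function. □

Talagrand (1994) proved that $w_K(\Lambda)$ is comparable, with universal constants, to

$$\gamma_2(K,\ell_2)+\gamma_1(K,\ell_\infty).$$

Here $\gamma_\alpha=\inf\sup_{z\in K}\sum_{n\ge0}2^{n/\alpha}\operatorname{dist}(z,K_n)$, with the infimum over subsets $K_n\subseteq K$ satisfying $|K_0|=1$ and $|K_n|\le2^{2^n}$. Generic chaining therefore characterizes the regret under diluted hints. For instance, $w_K(\Lambda)$ has order $m\log(d/m)$ for $m$-subsets with $m\le d/2$, and order $n\log n$ for $n\times n$ assignments.

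**Theorem 6 (Exact Gaussian constant).** *Let $\mathcal C=[-1,1]$, and let the signal be the cost plus $\sigma G$. For every nonempty compact $K\subset\mathbb R^d$,*

$$\frac\sigma2\,w_K(G)\ \le\ \mathcal R_\infty\ \le\ \frac\sigma2\,w_K(G)+\sqrt\sigma\,\big(d\,w_K(G)+w_K(\Lambda)\big).$$

*The lower bound holds for all $\sigma>0$, and the upper bound for $\sigma\ge4d^2$.*

The proof is in Appendix D. The asymptotically optimal controller adds about *half* of the signal to the cumulative cost.

## 6 Conclusion

For binary expert losses and independent hints, iterating the ROC curve gives both the minimax regret and a hint attaining it up to constants. No expected prediction loss captures this quantity. For the two channel classes of Theorem 5, following the hinted leader is order-optimal on every decision set.

The analysis assumes a known channel, independent signals, and full feedback. The ROC law is proved only for binary losses on the simplex. The width law concerns unbounded horizons and does not cover noise lighter than Gaussian. Its lower bound for finite channels is vacuous when $\chi\ge1/16$. A formula valid for every channel and every decision set at once remains open.

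## REPRODUCIBILITY STATEMENT

All proofs appear in the main text or the appendices. No result relies on numerical computation.

## A PROOF OF THE ROC LOWER BOUND

### A.1 One round and two adversarial moves

The adversary maintains a set of *live* experts and gives every other expert loss one. We may reveal the live set to the controller.

Suppose $n$ live experts are independently good with probability $\beta\in(0,1)$. The probability $s$ of choosing a good expert satisfies

$$s\le\beta nf(1/n). \tag{5}$$

To see this, let $a_i=\Pr(\text{choose }i\mid i\text{ bad})$ for each live $i$, and let $\bar a$ be their average. The other signals are independent of expert $i$'s loss and signal. Choosing $i$ is therefore a randomized test, and $\Pr(\text{choose }i\mid i\text{ good})\le f(a_i)$. Thus $s\le\beta nf(\bar a)$ and $s+(1-\beta)n\bar a\le1$. If $s\ge\beta$, then $\bar a\le1/n$ and (5) follows. If $s<\beta$, it follows from $nf(1/n)\ge1$.

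*Elimination.* To pass from $n$ live experts to $n'$, with $1\le n'<n$, take $\beta=n'/n$. Condition on at least $n'$ experts being good, and retain $n'$ good ones. The conditioning event has probability at least $1/2$, because an integer binomial mean is a median (Kaas & Buhrman, 1980). The survivors have loss zero, and by (5) the controller's expected loss is at least

$$1-2n'f(1/n). \tag{6}$$

*Knockout.* To pass from $n$ live experts to $n/2$, give them independent fair losses for $u^2$ rounds. Retain the better member of each of $n/2$ fixed pairs, breaking ties by bracket position. The loss difference in a pair is half a sum of $2u^2$ independent signs. A sum of $j$ signs has mean absolute value at least $\sqrt{j/2}$ (Szarek, 1976). Each winner's expected loss is therefore at most $u^2/2-u/4$.

If $nf(1/n)\le1+g$, then (5) makes the controller's expected loss at least $u^2(1-g)/2$. For $u\le1/(4g)$, its expected regret against the winner of any fixed pair is at least $u/8$.

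### A.2 Choosing the moves

Let $T$ be finite, and assume $k=\kappa_T-1\ge1$, since otherwise the bound is trivial. Put $\eta=k/T$, $q_0=1/N$, and $q_{j+1}=F_\eta(q_j)$. Then $q_k<3/4$, so $q_{j+1}=(1+g(q_j))q_j$ for $j<k$, where

$$g(p)=e^\eta f(p)/p-1.$$

The function $g$ is nonincreasing and at least $\eta$. Since $pg(p)$ is concave and nonnegative at one, $g(1/2)\le3g(3/4)$.

*Case 1: $g(q_j)\ge1/12$ for all $j<k/2$.* Put $I=\lfloor k/60\rfloor$ and $n_i=\lfloor1/q_{30i}\rfloor$ for $0\le i\le I$. Then $n_0=N$ and $1/n_i\le2q_{30i}$. For $i<I$, this gives $f(1/n_i)\le2q_{30i+1}$, and hence

$$2n_{i+1}f(1/n_i)\le\frac{4q_{30i+1}}{q_{30i+30}}\le4\Big(\frac{12}{13}\Big)^{29}<\frac12.$$

Run the $I\le T$ elimination rounds $n_0\to\dots\to n_I$, followed by zero costs. A final survivor has total loss zero. By (6), the regret is at least $I/2\ge k/120-1/2$.

*Case 2: $g(q_{j_0})<1/12$ for some $j_0<k/2$.* Let $J$ be the largest positive integer with $2^{-J}\ge q_{j_0}$, or $J=1$ if there is none. Then $2^J\le N$ and $q_{j_0}>2^{-J-1}$. The numbers $g_i=g(2^{-i})$, for $1\le i\le J$, lie in $[\eta,1/4]$.

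Count the iterates $q_j$ with $j_0\le j<k$. Since $1+x\ge2^x$ on $[0,1]$, at most $1+1/g_i$ of them lie in $(2^{-i-1},2^{-i}]$. Likewise, at most $1+3/g_1$ lie in $(1/2,3/4)$. These intervals cover all of them, so

$$\frac k2\le\sum_{i=1}^J\Big(1+\frac1{g_i}\Big)+1+\frac3{g_1}\le5\sum_{i=1}^J\frac1{g_i}.$$

As $\lfloor1/(4g_i)\rfloor\ge1/(8g_i)$, there are integers $0\le u_i\le1/(4g_i)$ with $\sum_iu_i=\lceil k/80\rceil$.

Run knockout stages $i=J,\dots,1$, with $2^i$ live experts and $u_i^2$ rounds in stage $i$, followed by zero costs. The stages fit within the horizon because $\sum_iu_i^2\le k/(4\eta)\le T$. At any stage, the pair that supplies the eventual champion is decided by later, independent losses. The expected regret against the champion is therefore at least $\sum_iu_i/8\ge k/640$.

Both cases give (2). Letting $T\to\infty$ covers the unbounded horizon. □

## B PROOF OF THE EXACT ASYMPTOTICS

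Since $P_0\ne P_1$, concavity gives $f(p)>p$ on $(0,1)$. It also gives, for each $p_*\in(0,1)$,

$$f(p)-p\ge(1-p)\big(f(p_*)-p_*\big)\qquad(p\ge p_*). \tag{7}$$

If $f(0)>0$, then (7) also holds at $p_*=0$. In that case $\kappa_\infty$ is bounded in $N$, and Theorem 1 applies. Assume from now on that $f(0)=0$, so that $\kappa_\infty\to\infty$.

### B.1 Infinite slope

Use the construction leading to (4), with $\eta=0$ and $k=\kappa_\infty$. Here $r\ge2f(1/2)>1$, and (7) with $p_*=3/4$ bounds $\sum_{j\ge0}(1-q_{k+j})$ independently of $N$. Thus $\mathcal R_\infty\le\kappa_\infty+O(1)$.

For the lower bound, fix $\varepsilon\in(0,1/2)$ and an integer $j\ge1$, and put $C=2/\varepsilon$. Run eliminations with $n_0=N$ and $n_{i+1}=\lfloor\varepsilon/f(1/n_i)\rfloor$, for as long as this number is positive. By (6), each round contributes regret at least $1-2\varepsilon$. With $p_i=1/n_i$, each round also satisfies $p_{i+1}\le Cf(p_i)$.

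Choose $p_*>0$ such that $f(p_*)\le\varepsilon$ and $f(p)\ge C^jp$ on $[0,p_*]$. Let $q_i=f^i(1/N)$, and let $k_*$ be the last index with $q_{k_*}\le p_*$. By (7), $k_*\ge\kappa_\infty-O(1)$.

Suppose $p_{jl}\le q_{(j+1)l}$ and $(j+1)(l+1)\le k_*$. By concavity, successively for $0\le i\le j$,

$$p_{jl+i}\le C^iq_{(j+1)l+i}\le q_{(j+1)(l+1)}\le p_*.$$

In particular, the process continues through these rounds. Induction on $l$ gives $\mathcal R_\infty\ge(1-2\varepsilon)j\lfloor k_*/(j+1)\rfloor$. Divide by $\kappa_\infty$ and let $N\to\infty$. Then let $j\to\infty$ and $\varepsilon\to0$.

### B.2 Finite slope

Fix $0<\lambda'<\lambda$, and put $B'=(e^{\lambda'}-1)/\lambda'<B$. Choose $p_*\in(0,1)$ with $f(p)\ge B'p$ on $[0,p_*]$. Let $\mu=\min\{\lambda'p_*,f(p_*)-p_*\}$ and

$$q(y)=p_*e^{\lambda'y}\quad(y\le0),\qquad q(y)=1-(1-p_*)e^{-\mu y}\quad(y\ge0).$$

The function $\log q$ is $\lambda'$-Lipschitz. For $y\le0$, this gives $\int_0^1q(y+s)\,ds\le B'q(y)\le f(q(y))$. For $y\ge0$, (7) gives $q(y+1)\le f(q(y))$. Lemma 2 with $\eta=0$ yields

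$$\mathcal R_\infty\le\frac1\mu+\int_0^\infty\min\{1,Ne^{-\lambda'y}\}\,dy=\frac{\log N}{\lambda'}+O(1).$$

Letting $\lambda'\uparrow\lambda$ after $N\to\infty$ proves the upper asymptotic.

Conversely, make all experts independently good with probability $\beta$ for $\lfloor\tau/\beta\rfloor$ rounds. By (5), the controller makes at most $B\tau$ good choices in expectation. Letting $\beta\to0$ gives

$$\mathcal R_\infty\ge\mathbb E\max_{i\le N}Z_i-B\tau,$$

where the $Z_i$ are independent Poisson variables with mean $\tau$.

Take $\tau=\log N/(\lambda e^\lambda-e^\lambda+1)$. For fixed $1<x<e^\lambda$, Stirling's formula gives $\Pr(Z_1\ge x\tau)\ge e^{-\tau(x\log x-x+1+o(1))}$, so $N\Pr(Z_1\ge x\tau)\to\infty$. Therefore

$$\mathcal R_\infty\ge(e^\lambda-B-o(1))\tau=(1-o(1))\frac{\log N}{\lambda}.\qquad\square$$

## C PROOF OF THE WIDTH LOWER BOUNDS

### C.1 A value function

For a finitely supported prior $\pi$ on $\mathcal C^d$, let $\Gamma(\pi)=\mathbb Eh(\mathbb E[c\mid x])$. Every controller has expected one-round loss at least $-\Gamma(\pi)$ under this prior. Define

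$$U(y)=\sup\ \mathbb E\Big[h(y+S_n)-\sum_{t=1}^n\Gamma(\pi_t)\Big].$$

The supremum is over $n\ge0$ and finitely supported laws of $(c_1,\dots,c_n)$, and $\pi_t$ is the law of $c_t$ given the earlier costs.

Given the earlier costs, earlier signals carry no information about $c_t$. Hence $U(0)\le\mathcal R_\infty$, which is finite by the upper bounds. The function $U$ is convex and Lipschitz, and subadditivity of $h$ gives $h\le U\le h+\mathcal R_\infty$. Now play $\pi$ for one round and continue nearly optimally, padding with zero costs. This shows that

$$\mathbb E_{c\sim\pi}U(y+c)-U(y)\le\Gamma(\pi). \tag{8}$$

The right side of (8) does not depend on $y$, so the inequality survives convolution with a probability density. Let $\widetilde U$ be the convolution of $U$ with a smooth symmetric density of small support. It is convex, has bounded first and second derivatives, dominates $h$, and satisfies (8). As the support shrinks, $\widetilde U\le h+\mathcal R_\infty+o(1)$ uniformly.

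Fix $\theta>0$ with $\pm\theta\in\mathcal C$. Let $L_i^\pm=(dP_{\pm\theta}/dP_0)(x_i)$, where the $x_i$ are independent with law $P_0$. Given $\alpha^\pm\in[0,\infty)^d$, take independent costs equal to $\pm\theta$ with probabilities $\delta\alpha_i^\pm$, and zero otherwise. By homogeneity,

$$\Gamma(\pi)=\mathbb E\,h\Big(\sum_c\pi(c)\,c\prod_i\frac{dP_{c_i}}{dP_0}(x_i)\Big).$$

Costs with two or more nonzero coordinates have total probability $O(\delta^2)$, and each likelihood ratio has mean one. Dividing (8) by $\delta$ and letting $\delta\to0$ therefore gives

$$\sum_{i,\pm}\alpha_i^\pm\big[\widetilde U(y\pm\theta e_i)-\widetilde U(y)\big]\le\theta\,\mathbb Eh(\alpha^+\circ L^+-\alpha^-\circ L^-). \tag{9}$$

### C.2 Integration against a Stein kernel

**Lemma 7.** *Let $X$ be admissible, let $X'$ be an independent copy, and put $\xi_i=V'(X_i')$. Suppose $W\ge h$ is $C^2$ with bounded first and second derivatives, and*

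$$\tfrac12\sum_ia_i\partial_{ii}W(y)\le\mathbb Eh(a\circ\xi)\qquad(y\in\mathbb R^d,\ a\in[0,\infty)^d). \tag{10}$$

*Then $W(0)\ge w_K(X)/16$.*

*Proof.* Normalize $V(0)=0$, and define the Stein kernel $\tau(x)=e^{V(x)}\int_{|x|}^\infty ue^{-V(u)}du$.

On $(0,\infty)$, $V'$ is nondecreasing and $V'(u)/u$ is nonincreasing. Hence $uV'(y)\le(u+y)V'(u)$ for $u,y>0$. For $x\ge0$, integration by parts gives

$$\tau(x)V'(y)\le e^{V(x)}\int_x^\infty(u+y)V'(u)e^{-V(u)}du=x+y+\int_x^\infty e^{V(x)-V(u)}du.$$

By convexity of $V$, the last integral is at most $v_0=\int_0^\infty e^{-V}$. The density of $|X_1|$ is at most $1/v_0$, so $v_0\le2\mathbb E|X_1|$. Thus

$$\tau(X_i)|\xi_i|\le|X_i|+|X_i'|+2\mathbb E|X_1|.$$

The sign vector $\epsilon$ of $\xi$ is uniform and independent of $X$ and $|X'|$. The function $a\mapsto\mathbb Eh(a\circ\epsilon)$ is convex and even in each coordinate, hence nondecreasing on the positive orthant. Jensen's inequality gives $\mathbb E|X_1|\,\mathbb Eh(\epsilon)\le w_K(X)$. With subadditivity, these facts yield

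$$\mathbb Eh(\tau(X)\circ\xi)\le4w_K(X),$$

where $\tau$ acts coordinatewise.

Put $u(r)=\mathbb EW(rX)$. Integrate by parts in each coordinate, and apply (10) with $a=\tau(X)$:

$$u'(r)=\sum_i\mathbb E\,X_i\partial_iW(rX)=r\sum_i\mathbb E\,\tau(X_i)\partial_{ii}W(rX)\le8r\,w_K(X).$$

Since $u(r)\ge rw_K(X)$, we obtain $W(0)\ge(r-4r^2)w_K(X)$. Take $r=1/8$. □

### C.3 Additive noise

Fix $a\in(0,\infty)^d$ and $b\in\mathbb R^d$. In (9), take $\alpha^\pm=a/(2\theta^2)\pm b/(2\theta)$, which is nonnegative for small $\theta$.

The noise density is positive and absolutely continuous, with integrable derivative. Hence $(L_i^+-L_i^-)/(2\theta)\to V'(x_i)$ and $(L_i^++L_i^-)/2\to1$ in $L^1(P_0)$. Letting $\theta\to0$ gives

$$\langle b,\nabla\widetilde U(y)\rangle+\tfrac12\sum_ia_i\partial_{ii}\widetilde U(y)\le\mathbb Eh(b+a\circ\xi). \tag{11}$$

By continuity, this holds for all $a\in[0,\infty)^d$. Taking $b=0$, Lemma 7 gives $\mathcal R_\infty+o(1)\ge\widetilde U(0)\ge w_K(X)/16$. This proves Theorem 5(a).

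### C.4 Finite channels

In (9), take $\theta=1$ and $\alpha^\pm=a$. Each $L_i^+-L_i^-$ has mean zero and lies in $[-\chi,\chi]$. By convexity, the right side is at most $\mathbb Eh(\chi a\circ\epsilon)$, where $\epsilon$ is a uniform sign vector.

The resulting inequality also holds for $W(y)=\mathbb E\widetilde U(y+\Lambda)$, and $W\ge h$. Shifting a Laplace density by $s$ changes it by a factor of at most $e^{|s|}$. Since $\partial_{ii}\widetilde U\ge0$,

$$W(y+e_i)+W(y-e_i)-2W(y)=\int_{-1}^1(1-|s|)\,\partial_{ii}W(y+se_i)\,ds\ge\frac2e\,\partial_{ii}W(y).$$

As $2/e>1/2$, $W$ satisfies (10) with $\xi=\chi\epsilon$. This is the law of $\xi$ for the admissible vector $X=\Lambda/\chi$. Lemma 7 gives

$$\frac{w_K(\Lambda)}{16\chi}\le W(0)\le\mathcal R_\infty+w_K(\Lambda)+o(1),$$

which proves Theorem 5(b). □

## D PROOF OF THE GAUSSIAN CONSTANT

### D.1 Lower bound

Write $w=w_K(G)$ and $u(r)=\mathbb E\widetilde U(rG)$. Gaussian integration by parts gives $u'(r)=\mathbb E\langle G,\nabla\widetilde U(rG)\rangle=r\,\mathbb E\Delta\widetilde U(rG)$.

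In (11), the vector $\xi$ is Gaussian with covariance $\sigma^{-2}I$. Take $y=rG$, $b=2y/\sigma^2$, and $a_i=1$, and average over $G$:

$$\Big(\frac{2r}{\sigma^2}+\frac1{2r}\Big)u'(r)\le w\sqrt{\frac{4r^2}{\sigma^4}+\frac1{\sigma^2}},\qquad\text{so}\qquad u'(r)\le\frac{rw}{\sqrt{r^2+\sigma^2/4}}.$$

Hence $rw\le u(r)\le\widetilde U(0)+w\big(\sqrt{r^2+\sigma^2/4}-\sigma/2\big)$. Letting $r\to\infty$ and shrinking the mollifier gives $\mathcal R_\infty\ge\sigma w/2$.

### D.2 Upper bound

Put $\omega=\frac12e^{d/\sqrt\sigma}$. For $\sigma\ge4d^2$, we have $\omega\le\frac12+d/\sqrt\sigma\le1$. With a fresh Laplace vector each round, play a minimizer of

$$\langle S_{t-1}+\omega x_t+\sqrt\sigma\,\Lambda,\ z\rangle.$$

Let $H(y)=\mathbb Eh(y+\omega\sigma G+\sqrt\sigma\,\Lambda)$ and $\phi(s)=H(S_{t-1}+sc_t)$. The expected action is $-\nabla H(S_{t-1}+\omega c_t)$, so the expected loss is $-\phi'(\omega)$.

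The second derivative $\phi''$ integrates a nonnegative function against a shifted Laplace density. Since $\|c_t\|_1\le d$, it follows that $\max_{[0,1]}\phi''\le2\omega\min_{[0,1]}\phi''$. Therefore

$$\phi(1)-\phi(0)-\phi'(0)\le\tfrac12\max_{[0,1]}\phi''\le\omega\min_{[0,1]}\phi''\le\phi'(\omega)-\phi'(0).$$

The expected loss is thus at most $H(S_{t-1})-H(S_t)$. Summing and using $H\ge h$ bounds the regret by

$$H(0)\le\omega\sigma\,w_K(G)+\sqrt\sigma\,w_K(\Lambda)\le\frac\sigma2\,w_K(G)+\sqrt\sigma\,\big(d\,w_K(G)+w_K(\Lambda)\big).\qquad\square$$
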